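# The Largest Marginal Gain of Metric Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric magnitude is often read as the effective number of points in a dataset, yet one new point can raise it by much more than one. Andreeva, Ward, Skraba, Gao and Sarkar showed this by adding the center to a cross-polytope, and concluded that magnitude is not submodular. Their example gains at most on the order of $D^{2-\sqrt2}$ in dimension $D$. In this paper, we determine the growth of the worst case. We show that the gain from adding a point to a finite subset of $\mathbb R^D$ is bounded in terms of $D$ alone, and that the best bound is $\big((1+o(1))D/2\pi\big)^D$. We also show that the largest gain over Euclidean sets of at most $n$ points is $n^{1-o(1)}$, which raises the exponent $2-\sqrt2$ of the cross-polytope to its optimal value.

## 1 Introduction

Magnitude is a numerical invariant of metric spaces that counts points while discounting those that lie close together (Leinster 2013). A single point has magnitude $1$, and $n$ widely separated points have magnitude close to $n$. It is used to measure diversity and to select representative subsets of data. In both uses, one needs to know how much a single point can matter.

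Andreeva et al. (2025) met this question when analyzing greedy subset selection. They proved that magnitude is submodular on the real line, so that a new point adds at most $1$. For the cross-polytope $X=\{\pm te_1,\dots,\pm te_D\}\subset\mathbb R^D$, they proved that
$$\lim_{D\to\infty}\big(\mathrm{Mag}(X\cup\{0\})-\mathrm{Mag}(X)\big)=\frac{(e^t-e^{t\sqrt2})^2}{e^{2t}-e^{t\sqrt2}},$$
which is unbounded in $t$. This leaves open whether the gain is bounded in a fixed dimension, and how it can grow with the dimension or with the number of points.

**Our contributions.** We first show (Section 3.1) that the largest gain $G_D$ in $\mathbb R^D$ is finite, with no assumption on the size, diameter or separation of the set, and that
$$\lim_{D\to\infty}\frac{G_D^{1/D}}{D}=\frac1{2\pi}.$$
So the failure of submodularity is superexponential in the dimension, whereas the cross-polytope exhibits only a sublinear failure. The upper bound comes from a weighted energy estimate. The matching lower bound comes from concentric spheres carrying weights of alternating sign.

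Section 3.2 treats sets of at most $n$ points. Nested cross-polytopes achieve a gain of $n\,e^{-O(\sqrt{\log n})}$. This matches, up to a factor $n^{o(1)}$, the upper bound $n$ that follows from a theorem of Gomi and Meckes (2025).

Section 2 fixes notation and Section 4 discusses earlier work. The proofs are in the Appendix.

## 2 Technical Background

### 2.1 Metric Magnitude

For a finite set $X\subset\mathbb R^D$, the similarity matrix $\zeta_X=(e^{-|x-y|})_{x,y\in X}$ is positive definite (Leinster 2013).

**Definition 1 (Weighting and magnitude).** The weighting of $X$ is $w=\zeta_X^{-1}\mathbf 1$, and $\mathrm{Mag}(X)=\sum_{y\in X}w_y$. We set $\mathrm{Mag}(\emptyset)=0$.

**Definition 2 (Potential function; Meckes 2015).** The potential function of $X$ is $h_X(x)=\sum_{y\in X}w_ye^{-|x-y|}$. It equals $1$ on $X$.

Throughout, $m=(D+1)/2$. We use the classical Fourier transform
$$\int_{\mathbb R^D} e^{-|x|}e^{-i\xi\cdot x}\,dx=V(1+|\xi|^2)^{-m},\qquad V=\int_{\mathbb R^D} e^{-|x|}\,dx. \tag{1}$$

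### 2.2 Submodularity and Marginal Gain

**Definition 3 (Marginal gain).** For $x\notin X$, let $\mathrm{gain}(x\mid X)=\mathrm{Mag}(X\cup\{x\})-\mathrm{Mag}(X)$.

Submodularity is the property that $\mathrm{gain}(x\mid X)\le \mathrm{gain}(x\mid S)$ whenever $S\subseteq X$. Taking $S=\emptyset$, it would force every gain to be at most $1$.

Write $\zeta=\zeta_{X\cup\{x\}}$. Block inversion gives the standard identities
$$\mathrm{gain}(x\mid X)=\frac{\big((\zeta^{-1}\mathbf 1)_x\big)^2}{(\zeta^{-1})_{xx}}=(\zeta^{-1})_{xx}\,\big(1-h_X(x)\big)^2\ \ge\ \big(1-h_X(x)\big)^2. \tag{2}$$
The inequality holds because $1/(\zeta^{-1})_{xx}$ is a Schur complement lying in $(0,1]$.

Taking suprema over finite $X\subset\mathbb R^D$ and $x\notin X$, define
$$G_D=\sup\ \mathrm{gain}(x\mid X),\qquad P_D=\sup\ |1-h_X(x)|.$$
By (2), $P_D^2\le G_D$. Also let $G^{(n)}$ be the supremum of $\mathrm{gain}(x\mid X)$ over Euclidean sets with $\#X\le n$, in any dimension.

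## 3 Bounds on the Marginal Gain

We first work out what the cross-polytope gives in finite dimension. Its magnitude is
$$\mu=\frac{2D}{1+e^{-2t}+(2D-2)e^{-\sqrt2t}},\qquad 1\le\mu\le\min(2D,e^{\sqrt2t}).$$
By (2), the center gains $(1-e^{-t}\mu)^2/(1-e^{-2t}\mu)$. This is bounded for $t\le1$ and is $O(\mu^{2-\sqrt2})$ for $t\ge1$. The best gain therefore has order $D^{2-\sqrt2}\approx D^{0.586}$, and this order is reached at $e^{\sqrt2t}=D$.

### 3.1 Dependence on the dimension

**Theorem 1.** *$G_D$ is finite for every $D$, and as $D\to\infty$,*
$$G_D=\Big(\frac{D}{2\pi}\Big)^{D}e^{o(D)},\qquad P_D=\Big(\frac{D}{2\pi}\Big)^{D/2}e^{o(D)}.$$

The constant has the following informal explanation, which the proof does not rely on. Put weights of alternating sign on large concentric spheres spaced $\pi$ apart, with an amplitude that changes at exponential rate $a$. By (1), the kernel acts on this wave through the factor $\mathrm{Re}\,(1+(1+ia)^2)^{-m}$, which first vanishes at $a\approx\pi/D$. So the disturbance caused by a new point can decay as slowly as $e^{-\pi r/D}$. The gain is then governed by $V^{-1}\int e^{-2\pi|x|/D}dx=(D/2\pi)^D$.

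Theorem 1 measures both the failure of diminishing returns and the sensitivity of magnitude to changes in a dataset.

**Corollary.** *The least $\delta$ such that $\mathrm{gain}(x\mid X)\le\mathrm{gain}(x\mid S)+\delta$ for all finite $S\subseteq X\subset\mathbb R^D$ and $x\notin X$ is $(D/2\pi)^De^{o(D)}$. The same is true of the least $\delta$ such that*
$$|\mathrm{Mag}(X)-\mathrm{Mag}(Y)|\le\delta\cdot\#(X\triangle Y)$$
*for all finite $X,Y\subset\mathbb R^D$.*

Indeed, gains are nonnegative and $\mathrm{gain}(x\mid\emptyset)=1$, so the first constant lies in $[G_D-1,G_D]$. The second equals $G_D$, as one sees by changing one point at a time.

### 3.2 Dependence on the number of points

Gomi and Meckes (2025, Theorem 1.1) proved that $\mathrm{Mag}(X)\le\#X$ for every finite metric space of negative type, and in particular for every finite Euclidean set. Since nonempty Euclidean sets have magnitude at least $1$, this gives $G^{(n)}\le n$. A single cross-polytope gives a lower bound of order $n^{2-\sqrt2}$. Nesting several of them closes the gap in the exponent.

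**Theorem 2.** *There is an absolute constant $C$ such that, for all large $n$,*
$$G^{(n)}\ge n\,e^{-C\sqrt{\log n}}.$$
*The bound is achieved by adding the origin to a union of $O(\sqrt{\log n})$ concentric cross-polytopes. In particular, $G^{(n)}=n^{1-o(1)}$.*

## 4 Related work

The closest results are the example of Andreeva et al. (2025) and the bound of Gomi and Meckes (2025) discussed above. Devriendt (2025) gives an exact formula for the effect of deleting a point. He also proves submodularity of certain transforms of magnitude, under positivity hypotheses or at large scales. Torkamani, Gouk and Sarkar (2026) relate submodularity to the triangle inequality for their magnitude distance. Emmerich, Pereverdieva and Deutz (2026) show that choosing a subset of given size with maximum magnitude is NP-hard in the plane. We are not aware of an earlier bound on the gain in terms of the dimension alone for general $D$, or of an earlier lower bound that grows faster than that of the cross-polytope.

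Several of our tools come from elsewhere. The link between magnitude and the operator $(1-\Delta)^m$ is due to Meckes (2015) and was developed by Barceló and Carbery (2018). Exponentially weighted energy estimates go back to Agmon (1982), with sharp higher-order versions by Barbatis and Davies (1996). Proving positivity by Gaussian localization is in the spirit of Córdoba and Fefferman (1978). Here the order of the operator grows with the dimension, so we prove the estimate we need directly.

Exponential decay of Lagrange functions for Sobolev kernels is known for quasi-uniform nodes (Hangelbroek, Narcowich and Ward 2010) and for grids (Bejancu 2020). Our nodes are arbitrary. The averaging identity in Lemma 2 is a form of the determinantal expectation formula of Mutný, Dereziński and Krause (2020) and of Fanuel, Schreurs and Suykens (2020). The weights in Proposition 6 follow the classical WKB ansatz.

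## 5 Conclusion

The largest amount that one point can add to magnitude is $(D/2\pi)^De^{o(D)}$ in dimension $D$, and $n^{1-o(1)}$ for sets of at most $n$ points. These are asymptotic worst-case statements about highly structured sets, so they are consistent with the good performance of greedy selection observed on data. The lower-order factors, and the values of $G_D$ for small $D\ge2$, are not determined here.

## Appendix: Proofs of theorems

Asymptotic notation refers to $D\to\infty$ unless stated otherwise. Implied constants may depend on parameters that are declared fixed.

### A.1 The upper bound in Theorem 1

Fix $0<\theta<\pi/2$. Let $D$ be odd, so that $L=(1-\Delta)^m$ is a differential operator, with symbol $p(\xi)=(1+\xi\cdot\xi)^m$. Let $Z$ be a standard Gaussian vector in $\mathbb R^D$, and put
$$a=\theta/m,\qquad\lambda=D^{5/4},\qquad W(x)=\mathbb E\,e^{2a|x+\lambda Z|}.$$

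**Lemma 1.** *For all large odd $D$, and every smooth real function $u$ whose derivatives of each order $\ge 0$ are $O(e^{-|x|})$ as $|x|\to\infty$,*
$$\int W\,u\,Lu\ \ge\ \frac{\cos\theta}{2}\int Wu^2 .$$

*Proof.* Let $g_z$ be the density of $z+\lambda Z$. Then $\int g_z\,dz=1$ and $\int e^{2a|z|}g_z\,dz=W$, so
$$\int WuLu=\iint e^{2a|z|}\,\langle L(g_{z'}u),\,g_zu\rangle\,dz\,dz'.$$
Substitute $z=y+Y$ and $z'=y-Y$, and put $b=Y/\lambda^2$. We have
$$g_{y\pm Y}(x)=g_y(x)\,e^{\pm b\cdot(x-y)}e^{-|Y|^2/(2\lambda^2)},$$
and $e^{b\cdot x}Le^{-b\cdot x}$ has symbol $p(\xi+ib)$. Plancherel's theorem for the unitary Fourier transform gives
$$\int WuLu=2^D\iint|\widehat{g_yu}(\xi)|^2\int p(\xi+ib)\,e^{2a|y+Y|-|Y|^2/\lambda^2}\,dY\,d\xi\,dy .$$
All these integrals converge absolutely. The same identity with $p=1$ computes $\int Wu^2$.

Give $Y$ the probability density proportional to $e^{2a|y+Y|-|Y|^2/\lambda^2}$. Since $p(\xi)\ge1$, it suffices to prove that, uniformly in $y$ and $\xi$,
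$$\mathrm{Re}\ \mathbb E\,\frac{p(\xi+ib)}{p(\xi)}\ge\cos\theta-o(1). \tag{3}$$

For $\eta\in\mathbb R^D$, completing the square and shifting $Y$ by $\eta/2$ gives
$$\mathbb E\,e^{\eta\cdot b}\le e^{a|\eta|+|\eta|^2/(4\lambda^2)}. \tag{4}$$
Write
$$\frac{p(\xi+ib)}{p(\xi)}=\Big(1+\frac{iA-B}{m}\Big)^m,\qquad A=\frac{2m\,\xi\cdot b}{1+|\xi|^2},\qquad B=\frac{m|b|^2}{1+|\xi|^2}.$$
Fix $t>0$. As $2|\xi|\le1+|\xi|^2$, (4) gives $\mathbb Ee^{\pm tA}\le e^{\theta t+o(1)}$. Taking $Z$ independent of $b$, it also gives
$$\mathbb Ee^{tB}\le\mathbb Ee^{\sqrt{2tm}\,Z\cdot b}\le\mathbb E\exp\Big(2\theta\sqrt t\,\frac{|Z|}{\sqrt D}+\frac{tm|Z|^2}{2\lambda^2}\Big)\le e^{2\theta\sqrt t+o(1)}.$$
The last step uses $2|Z|/\sqrt D\le1+|Z|^2/D$ and $mD/\lambda^2\to0$.

Since $t$ is arbitrary, Markov's inequality shows that $B\to0$ and $(|A|-\theta)_+\to0$ in probability, uniformly in $y$ and $\xi$. Moreover $|1+(iA-B)/m|^m\le e^{|A|+B}$, which is bounded in $L^2$. Hence the left side of (3) equals $\mathbb E\cos A+o(1)\ge\cos\theta-o(1)$. ∎

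**Proof of the upper bound.** Translate so that the new point is $0$, and let $\zeta=\zeta_{X\cup\{0\}}$. Put
$$c_y=\frac{(\zeta^{-1})_{y0}}{\sqrt{(\zeta^{-1})_{00}}},\qquad u(x)=\sum_{y\in X\cup\{0\}}c_ye^{-|x-y|}.$$
Then $u$ vanishes on $X$ and $c_0u(0)=1$. By (2),
$$\mathrm{gain}(0\mid X)=\Big(\sum_y c_y\Big)^2=V^{-2}\Big(\int u\Big)^2.$$
By (1), $Lu=V\sum_y c_y\delta_y$. Apply Lemma 1 to mollifications of $u$ and pass to the limit. This yields
$$\frac{\cos\theta}2\int Wu^2\le V\sum_yc_yW(y)u(y)=V\,W(0).$$
Jensen's inequality gives $W(x)\ge e^{2a|x|}$, so $\int W^{-1}\le V(2a)^{-D}$. By Cauchy–Schwarz,
$$\mathrm{gain}(0\mid X)\le\frac{2W(0)}{\cos\theta}\Big(\frac{D+1}{4\theta}\Big)^D.$$
Since $a\lambda=O(D^{1/4})$ and $2|Z|\le\sqrt D+|Z|^2/\sqrt D$, we have $W(0)=e^{O(D^{3/4})}$.

This bounds $G_D$ for all large odd $D$. As $G_D\le G_{D+1}$, every $G_D$ is finite and $\limsup G_D^{1/D}/D\le1/(4\theta)$. Now let $\theta\to\pi/2$. ∎

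### A.2 Concentric shells

A *shell* of radius $r\ge0$ is either the sphere $\{|x|=r\}$ or the cross-polytope $\{\pm re_i\}$, with one type used throughout a construction. Let $K(r,s)$ be the mean of $e^{-|x-y|}$ for independent uniform points on the shells of radii $r$ and $s$. Put
$$\phi(r)=K(r,r)^{-1/2},\qquad\rho(r,s)=\phi(r)K(r,s)\phi(s).$$
Note that $1\le\phi(r)\le e^r$.

On a finite set of radii $\mathcal R\ni0$, we regard $\phi$ as a vector and $\rho$ as a matrix. This matrix has positive entries and unit diagonal, and it is positive definite by (1). A *penalty* is a nonnegative diagonal matrix $v$ indexed by $\mathcal R$, with $v_0=0$. Coordinate vectors of $\mathbb R^{\mathcal R}$ are written $\mathbf e_r$.

**Lemma 2 (Averaging).** *For any penalty $v$, the number $((I+\rho v)^{-1}\phi)_0$ is a convex combination of the numbers*
$$d_S=1-\rho_{0S}\,\rho_{SS}^{-1}\,\phi_S,\qquad S\subseteq\mathcal R\setminus\{0\}.$$
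*For cross-polytopes, $d_S=1-h_X(0)$, where $X$ is the union of the shells with radii in $S$. For either type of shell, $|d_S|\le P_D$.*

*Proof.* Let $v^S=\prod_{s\in S}v_s$. Apply Cramer's rule and expand both determinants by columns:
$$((I+\rho v)^{-1}\phi)_0=\frac{\sum_Sv^S\det(\rho_{SS})\,d_S}{\sum_Sv^S\det(\rho_{SS})}.$$
This is a convex combination.

Spread the masses $K_{SS}^{-1}\mathbf 1$ uniformly over the shells in $S$, and let $h$ be the convolution of this measure with $e^{-|\cdot|}$. By symmetry $h=1$ on these shells, and $h(0)=1-d_S$. This settles the case of cross-polytopes.

For spheres, take increasing finite subsets $X_k$ whose union is dense in the shells. Work in the reproducing kernel Hilbert space of $e^{-|x-y|}$. There, $h_{X_k}$ is the orthogonal projection of $h$ onto the span of the kernel functions centered in $X_k$, and $h$ lies in the closure of the union of these spans. Thus $h_{X_k}(0)\to h(0)$, and $|d_S|\le P_D$. ∎

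The next lemma allows us to check signs in place of solving a linear system.

**Lemma 3 (Sign criterion).** *Let $w\in\mathbb R^{\mathcal R}$ with $w_0=0$, and let $h=\rho w$. Let $*\in\mathcal R$ be a radius with $w_*\ne0$. Suppose that for every $r\ne*$, either $w_r=0$ or $w_rh_r<0$. Then $w_*h_*>0$ and*
$$|h_0|\,|\phi\cdot w|\le2P_D\,w_*h_*.$$

*Proof.* First, $w_*h_*\ge w\cdot\rho w>0$. Put $v_r=-w_r/h_r$ if $r\ne*$ and $w_r\ne0$, and $v_r=0$ otherwise. Then $v$ is a penalty, $w+vh=w_*\mathbf e_*$, and $(I+\rho v)h=w_*\rho\,\mathbf e_*$. For $g=(I+\rho v)^{-1}\phi$ we get
$$\phi\cdot w=(w+vh)\cdot g=w_*g_*.$$
Let $v'$ be $v$ with the entry at $*$ changed to $t>0$. Direct substitution shows that
$$(I+\rho v')^{-1}\phi=g-\frac{t\,g_*}{w_*+th_*}\,h .$$
Apply Lemma 2 to $v$ and $v'$, and let $t\to\infty$. This gives $|g_*h_0/h_*|\le2P_D$, which is the claim. ∎

**Lemma 4 (Chain).** *Let $\mathcal R=\{s_0=0,s_1,\dots,s_M\}$, and let $f\in\mathbb R^{\mathcal R}$ be nonnegative. Some penalty $v$ with entries in $\{0,1\}$ satisfies*
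$$\big|((I+\rho v)^{-1}f)_0\big|\ge(32\|\rho\|)^{-M}\,f(s_M)\prod_{i=1}^M\rho(s_{i-1},s_i),$$
*where $\|\rho\|$ is the operator norm.*

*Proof.* Write $v_i$ for the entry of $v$ at $s_i$. Let $F(v)=((I+\rho v)^{-1}f)_0$, and let $B$ be the maximum of $|F|$ on $\{0,1\}^M$. By Cramer's rule, $F=Q_1/Q_2$, where $Q_2=\det(I+\rho v)$ and both polynomials are affine in each $v_i$.

On $\{0,1\}^M$, Hadamard's inequality gives $Q_2\le2^M$, so $|Q_1|\le2^MB$. By inclusion–exclusion, every coefficient of $Q_1$ has modulus at most $4^MB$.

On the complex polydisc $|v_i|\le1/(2\|\rho\|)$ we therefore have $|Q_1|\le8^MB$. We also have $|Q_2|\ge2^{-M}$ there, since $\rho v$ has rank at most $M$ and norm at most $1/2$. By Cauchy's estimate, the Taylor coefficient of $v_1\cdots v_M$ in $F$ has modulus at most $(32\|\rho\|)^MB$.

By the Neumann series, this coefficient is the following sum over permutations $\sigma$ of $\{1,\dots,M\}$:
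$$(-1)^M\sum_{\sigma}\rho(0,s_{\sigma(1)})\,\rho(s_{\sigma(1)},s_{\sigma(2)})\cdots\rho(s_{\sigma(M-1)},s_{\sigma(M)})\,f(s_{\sigma(M)}).$$
All summands are nonnegative. Keeping only the identity permutation proves the lemma. ∎

### A.3 Proof of Theorem 2

Use cross-polytopes of radii $s_i=i^2$, for $0\le i\le M$, in dimension $D=\lceil e^{\sqrt2M^2}\rceil$. Here
$$K(r,s)=\frac{e^{-|r-s|}+e^{-(r+s)}+(2D-2)e^{-\sqrt{r^2+s^2}}}{2D}.$$
Convexity of the exponential and the choice of $D$ give $1\le K(r,s)e^{\sqrt{r^2+s^2}}\le2$ for $r,s\le M^2$. So for $r\neq s$, $\rho(r,s)$ is within a factor $2$ of $e^{-E}$, where
$$E=\sqrt{r^2+s^2}-\frac{r+s}{\sqrt2}=\frac{(r-s)^2}{2\sqrt{r^2+s^2}+\sqrt2(r+s)} .$$
For $r=i^2$ and $s=j^2$, we have $(r-s)^2=(i-j)^2(i+j)^2$ and $r+s\le(i+j)^2\le2(r+s)$. Hence $(i-j)^2/4\le E\le(i-j)^2$. It follows that
$$\rho(s_{i-1},s_i)\ge\frac1{2e},\qquad\|\rho\|\le2\sum_{l\in\mathbb Z}e^{-l^2/4}\le10,\qquad\phi(s_M)^2\ge\tfrac12e^{\sqrt2M^2}.$$

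Apply Lemma 4 with $f=\phi$, then Lemma 2 and (2). Some union $X$ of these shells, not including the origin, satisfies
$$\mathrm{gain}(0\mid X)\ge\tfrac12(640e)^{-2M}e^{\sqrt2M^2},\qquad\#X\le2DM.$$
Given $n$, take the largest $M$ with $2M\lceil e^{\sqrt2M^2}\rceil\le n$. Then $\sqrt2M^2=\log n-O(\sqrt{\log n})$ as $n\to\infty$, and the theorem follows. ∎

### A.4 The kernel between spheres

From now on, shells are spheres. Put $q=(D-3)/2$ and $H_t(z)=(4\pi t)^{-1/2}e^{-z^2/(4t)}$. The cosine rule gives
$$K(r,s)=\mathbb E\,e^{-\sqrt{(r-s)^2+4rsB}},\qquad B\sim\mathrm{Beta}(q+1,q+1).$$
Insert the identity $e^{-d}=2\int_0^\infty e^{-t}H_t(d)\,dt$ and substitute $B=tU/(rs)$. For $r,s>0$ this gives
$$K(r,s)=\frac{(D-1)!}{(rs)^{(D-1)/2}}\,k(r,s),\qquad k(r,s)=\mathbb E\Big[H_T(r-s)\Big(1-\frac{TU}{rs}\Big)_+^q\Big]. \tag{5}$$
Here $T$ and $U$ are independent Gamma variables of unit scale, with shapes $m$ and $m-1$. In particular, $\rho(r,s)=k(r,s)/\sqrt{k(r,r)k(s,s)}$.

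**Lemma 5.** *Fix $0<\varepsilon<1$. For large $D$:*

*(a) For all $r,s>0$, $\ \rho(r,s)\ge\exp\big(-(r-s)^2(1/D+1/\sqrt{rs})\big)$.*

*(b) Uniformly for $r\ge D^{4/3}$, $\ k(r,r)=e^{o(D)}$.*

*(c) If $3D^{4/3}\le r\le D^2$ and $0\le s\le r-\varepsilon D$, then $\rho(r,s)\le e^{-\varepsilon(r-s)/4}$.*

*Proof.* (a) With $x=\sqrt B$, the function $p\mapsto K(p,p)$ is a constant times
$$\int_0^1e^{-2px}x^{D-1}(1-x^2)^q\,\frac{dx}x.$$
The integrand against $dx/x$ is jointly log-concave in $(\log p,\log x)$. Marginals of log-concave functions are log-concave (Prékopa 1973). So for $p=\sqrt{rs}$ we have $K(p,p)^2\ge K(r,r)K(s,s)$.

Let $\mathbb E'$ refer to the density proportional to $e^{-2px}x^{D-2}(1-x^2)^q$ on $(0,1)$. The bound $\sqrt{z^2+4p^2x^2}\le2px+z^2/(4px)$ and Jensen's inequality give
$$\rho(r,s)\ge\frac{K(r,s)}{K(p,p)}\ge\exp\Big(-\frac{(r-s)^2}{4p}\,\mathbb E'\frac1x\Big).$$
The derivative of $e^{-2px}x^{D-2}(1-x^2)^{q+1}$ integrates to zero, so
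$$(D-2)\,\mathbb E'\frac1x=2p\,\mathbb E'(1-x^2)+(2D-3)\,\mathbb E'x\le2p+2D-3 .$$
This proves (a) for $D\ge4$.

(b) We have $k(r,r)\le\mathbb E(4\pi T)^{-1/2}\le1$. Restricting (5) to the event $T,U\le D$ gives $k(r,r)\ge e^{-O(D^{1/3})}$.

(c) Suppose $s\le r/3$. We have $K(r,s)\le e^{-(r-s)}$ and $\phi(s)\le e^s$, while $\phi(r)\le e^{O(D\log D)}$ by (5) and (b). So $\rho(r,s)\le e^{-r/3+O(D\log D)}\le e^{-r/4}$.

Suppose $s>r/3$, and put $z=r-s\ge\varepsilon D$. By (b) and the inequality $z^2/(4T)\ge\varepsilon z/2-\varepsilon^2T/4$,
$$\rho(r,s)\le e^{o(D)}e^{-\varepsilon z/2}(1-\varepsilon^2/4)^{-m}\le e^{-\varepsilon z/2+\varepsilon^2D/6+o(D)}\le e^{-\varepsilon z/4}.\qquad∎$$

### A.5 Alternating weights

**Proposition 6.** *Fix $1<\gamma<2$. There is $\beta>0$ such that, for all large $D$, there are radii $r_1<\dots<r_N$ with*
$$N\le D^2,\qquad r_1\sim\beta D^{7/5},\qquad r_N\sim\frac{D^2}{2\pi\gamma},$$
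*and real numbers $c_1,\dots,c_N$ with the following properties. Put $u_j=\sum_i\rho(r_j,r_i)c_i$ for $j<N$. Then, uniformly in $j$, and with statements about $u_j$ restricted to $j<N$:*

*(i) $c_ju_j<0$, $\ |c_j|\le e^D$ and $|u_j|\ge e^{-D}$.*

*(ii) If $r_j\le2r_1$, then $|c_j|=e^{o(D)}$ and $|u_j|\ge e^{-o(D)}$.*

*(iii) If $r_j\ge r_N-r_1$, then $|c_j|=e^{D/2+o(D)}$ and $|u_j|\ge e^{D/2-o(D)}$.*

*Proof.* **Step 1: construction.** Since $1<\gamma<2$, we can fix $\beta$ so small that $\mu=\pi^2/(2\beta^2)$ satisfies
$$e^{\mu(\gamma-1)}>\sum_{l\in\mathbb Z\setminus\{1\}}e^{\mu(\gamma l-l^2)}. \tag{6}$$
Put
$$R=\frac{D^2}{2\pi\gamma},\qquad\Lambda=D^{19/10},\qquad\kappa(r)=1-e^{-r/\Lambda}-e^{-(R-r)/\Lambda}.$$
The function $\kappa$ will be the local frequency of the weights. The set where $\kappa\ge\beta/\sqrt D$ is an interval $J=[r_1,R-r_1]$, with $r_1\sim\beta D^{7/5}$.

Let $r_1<\dots<r_N$ be the points of $J$ at which $\int_{r_1}^r\kappa\in\pi\mathbb Z$. Consecutive gaps lie between $\pi$ and $\pi\sqrt D/\beta$. Hence $N\le D^2$ and $r_N=R-r_1-O(\sqrt D)$. Define
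$$\alpha=\frac{\gamma\pi}{4m}\Big(\kappa+\frac1\kappa\Big),\qquad\psi(r)=\frac m2\log\big(1+\kappa(r)^2\big)+\int_{r_1}^r\alpha,$$
$$b_j=(-1)^j\,\frac{e^{\psi(r_j)}}{\kappa(r_j)},\qquad c_j=b_j\sqrt{k(r_j,r_j)} .$$

On the left half of $J$, we have $1-\kappa(r)\le2e^{-r/\Lambda}$, and $\kappa(r)$ is at least a constant times $\min(1,r/\Lambda)$. By symmetry, both $\int_J\kappa$ and $\int_J1/\kappa$ equal $R+O(\Lambda\log D)$. Therefore
$$\int_J\alpha=D/2+o(D),\qquad 1\le|b_j|\le e^{0.7D}.$$
On the two end ranges in (ii) and (iii), $\kappa=O(D^{-1/2})$ and the integral of $\alpha$ is $O(D^{9/10})$.

By these facts and Lemma 5(b), all three assertions follow once we show that, for large $D$ and all $j<N$,
$$\Sigma_j:=\sum_ik(r_j,r_i)\frac{b_i}{b_j}\ \le\ -e^{-D^{1/4}}\big(1+\kappa(r_j)^2\big)^{-m}. \tag{7}$$

Suppose (7) fails along a sequence of pairs $(D,j)$ with $D\to\infty$. Write $r=r_j$ and $\kappa_0=\kappa(r)$. After passing to a subsequence, $\kappa_0\sqrt D\to\beta'\in[\beta,\infty]$, and each of $j$ and $N-j$ is either constant or tends to infinity. We show that (7) eventually holds along this subsequence, which is a contradiction.

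**Step 2: localization.** By Gamma tail bounds, we can fix $C\ge5$ such that the event
$$\mathcal E=\{D/C\le T\le CD,\ U\le CD\}$$
satisfies $\mathbb E[T^{-1/2};\mathcal E^c]\le e^{-5D}$.

The following estimates are uniform on $\mathcal E$ and for complex $z$ with $|z|\le20CD$. At the point $r+z$,
$$\kappa'=O(\Lambda^{-1}),\qquad\kappa''=O(\Lambda^{-2}),\qquad\kappa=\kappa_0(1+o(1)). \tag{8}$$
So $\psi$ extends analytically to this disc, and
$$\psi'=\alpha+\frac{m\kappa\kappa'}{1+\kappa^2}=O\Big(\frac1{D\kappa_0}+\frac D\Lambda\Big),\qquad\psi''=O\Big(\frac1{D\kappa_0^2\Lambda}+\frac D{\Lambda^2}\Big). \tag{9}$$
Let $\Omega(z)=\big(1-\frac{TU}{r(r+z)}\big)^q$. Since $r\ge r_1$,
$$e^{-O(D^{1/5})}\le\Omega(0)\le1,\qquad\frac{\Omega(z)}{\Omega(0)}=1+O\Big(\frac{D^4}{r^3}\Big)=1+o(1). \tag{10}$$

Put $z_l=r_{j+l}-r$ and
$$F(z)=H_T(z)\,e^{\psi(r+z)-\psi(r)}\frac{\Omega(z)}{\Omega(0)},\qquad S=\sum_{|z_l|\le10CD}(-1)^l\frac{\kappa_0}{\kappa(r+z_l)}F(z_l).$$
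On $\mathcal E$, the omitted indices have $H_T(z_l)\le e^{-25CD}$. Since $|b_i/b_j|\le e^{0.7D}$, formula (5) gives
$$\Sigma_j=\mathbb E[\Omega(0)S;\mathcal E]+O(e^{-3D}).$$

Let $T_*=m/(1+\kappa_0^2)$ and $\mathcal E'=\mathcal E\cap\{|T-T_*|\le D^{3/4}\}$. In Steps 3 and 4 we prove that
$$e^{\kappa_0^2T}S=O(1)\ \text{ on }\mathcal E,\qquad e^{\kappa_0^2T}S\le-1/D\ \text{ on }\mathcal E'. \tag{11}$$
This suffices. Under the probability measure $(1+\kappa_0^2)^me^{-\kappa_0^2T}d\mathbb P$, the variable $T$ is Gamma with shape $m$ and mean $T_*$, and the law of $U$ is unchanged. So $\mathcal E'$ has probability at least $1-e^{-D^{1/3}}$ under this measure. By (10) and (11),
$$(1+\kappa_0^2)^m\,\Sigma_j\le-e^{-O(D^{1/5})}+O(e^{-D^{1/3}}),$$
which implies (7).

**Step 3: proof of (11) when $\beta'<\infty$.** Put $\mu'=\pi^2/(2\beta'^2)$. By (8) and (9), throughout the range of summation,
$$z_l=(1+o(1))\frac{\pi l}{\kappa_0},\qquad\psi'=(1+o(1))\frac{\gamma\pi}{4m\kappa_0}.$$
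So the $l$-th term of $\sqrt{4\pi T}\,S$ is
$$(-1)^l(1+o(1))\exp\Big((1+o(1))\,\mu'\gamma l-(1+o(1))\,\mu'l^2\frac mT\Big).$$
On $\mathcal E$, these terms are dominated by a fixed summable sequence, and $e^{\kappa_0^2T}=O(1)$. This gives the first part of (11).

On $\mathcal E'$ we have $m/T\to1$, so $\sqrt{4\pi T}\,S$ converges uniformly to
$$\sum_l(-1)^le^{\mu'(\gamma l-l^2)},$$
summed over those $l$ for which $1\le j+l\le N$ eventually. It remains to see that this limit is negative.

If $j$ or $N-j$ is constant, then $r$ is within $O(\sqrt D)$ of an end of $J$, so $\mu'=\mu$. The term $l=1$ is present because $j<N$, and the sum is negative by (6).

Otherwise $l$ ranges over $\mathbb Z$. By the Jacobi triple product, the sum equals
$$\prod_{n\ge1}\big(1-e^{-2\mu'n}\big)\big(1-e^{\mu'(\gamma-2n+1)}\big)\big(1-e^{-\mu'(\gamma+2n-1)}\big).$$
The factor $1-e^{\mu'(\gamma-1)}$ is negative and all the others are positive. So the limit is again negative.

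**Step 4: proof of (11) when $\beta'=\infty$.** By (8), the interval $[r-20CD,r+20CD]$ now lies in $J$. Let $\vartheta(z)=\int_r^{r+z}\kappa$. Then $S$ is the sum of the residues of $\kappa_0F/\sin\vartheta$ at the points $z_l$ with $|z_l|\le10CD$.

Choose real numbers $x_\pm=\pm10CD+O(\sqrt D)$ with $\cos\vartheta(x_\pm)=0$ that enclose exactly these points. We integrate around the rectangle
$$x_-\le\mathrm{Re}\,z\le x_+,\qquad|\mathrm{Im}\,z|\le2T\kappa_0.$$
By (8), $\vartheta(x+iy)=\vartheta(x)+i\kappa_0y(1+o(1))$. So $\sin\vartheta$ has no nonreal zeros in the rectangle. Also $|\sin\vartheta|\ge1$ on the vertical sides, because $|\cosh(s+it)|\ge1$ for real $s,t$ with $|t|\le|s|$. On those sides,
$$|F|\le\exp\Big(-\frac{x_\pm^2}{4T}+T\kappa_0^2+o(D)\Big)\le e^{-20CD}.$$
The integrands on the two horizontal sides are complex conjugates, and $1/\sin\vartheta=-2ie^{i\vartheta}/(1-e^{2i\vartheta})$. Thus, with $z=x+2iT\kappa_0$,
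$$S=\frac{2\kappa_0}\pi\,\mathrm{Re}\int_{x_-}^{x_+}\frac{F(z)e^{i\vartheta(z)}}{1-e^{2i\vartheta(z)}}\,dx+O(e^{-10CD}). \tag{12}$$
The denominator is $1+o(1)$, since $\mathrm{Im}\,\vartheta\sim2T\kappa_0^2\to\infty$.

Taylor's formula, with (8) and (9), gives
$$\psi(r+z)-\psi(r)+i\vartheta(z)=i\kappa_0z+\psi'(r)z+\frac i2\kappa'(r)z^2+O\Big(\frac{D^3}{\Lambda^2}+\frac{D+x^2}\Lambda\Big).$$
Expand the second and third terms on the right using $z=x+2iT\kappa_0$. We have $\psi'(r)=o(D^{-1/2})$ and $\kappa'(r)=o(D^{-3/2})$. So the parts of these two terms that involve $x$, and the remainder, are all $o(1)(1+x^2/D)$. The part that does not involve $x$ is $i\Phi$, where
$$\Phi=2T\kappa_0\psi'(r)-2T^2\kappa_0^2\kappa'(r)=\frac{\gamma\pi}2\,\frac T{T_*}+2\kappa_0^2\,\kappa'(r)\,T\,(T_*-T).$$
Finally, $H_T(z)e^{i\kappa_0z}=e^{-\kappa_0^2T}H_T(x)$. The integrand in (12) is therefore
$$e^{-\kappa_0^2T}e^{i\Phi}H_T(x)\exp\big(o(1)(1+x^2/D)\big).$$
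Since $H_T$ is a Gaussian probability density with variance of order $D$, we obtain, uniformly on $\mathcal E$,
$$e^{\kappa_0^2T}S=\frac{2\kappa_0}\pi\big(\cos\Phi+o(1)\big).$$
On $\mathcal E'$ we have $\Phi=\gamma\pi/2+O(D^{-1/4})+O(D^{7/4}/\Lambda)=\gamma\pi/2+o(1)$. Since $\cos(\gamma\pi/2)<0$ and $\beta/\sqrt D\le\kappa_0\le1$, both parts of (11) follow. ∎

### A.6 The lower bound in Theorem 1

Fix $1<\gamma<2$ and $0<\varepsilon<1$, and take $r_j$, $c_j$ and $u_j$ from Proposition 6. We call the $r_j$ the outer radii. We connect them to the origin using Lemma 4, and then apply Lemma 3.

**Inner radii.** Let $M=\lceil(r_1-\varepsilon D)/\sqrt D\rceil=O(D^{9/10})$, and put
$$s_i=\frac iM(r_1-\varepsilon D),\qquad0\le i\le M.$$
Let $\rho_{\rm in}$ be the matrix $\rho$ on these radii, so that $\|\rho_{\rm in}\|\le M+1$. We have $\rho(0,s_1)\ge K(0,s_1)\ge e^{-\sqrt D}$. Lemma 5(a) gives
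$$\rho(s_i,s_{i+1})\ge e^{-1-\sqrt D/i}\quad(1\le i<M),\qquad\rho(s_M,r_1)\ge e^{-\varepsilon^2D-o(D)}.$$
By Lemma 4, there is a $\{0,1\}$-valued penalty $v$ on the inner radii with
$$\Big|\big((I+\rho_{\rm in}v)^{-1}\rho(\cdot,r_1)\big)_0\Big|\ge e^{-\varepsilon^2D-o(D)}. \tag{13}$$

**Extending the weights.** Let $\mathcal R$ consist of the inner and outer radii. For a vector $a$ supported on the outer radii, let $f$ be the restriction of $\rho a$ to the inner radii. Define
$$Ea=-v(I+\rho_{\rm in}v)^{-1}f,\qquad w=a+Ea,\qquad h=\rho w,$$
where $Ea$ is supported on the inner radii. On the inner radii we then have $h=(I+\rho_{\rm in}v)^{-1}f$ and $w=-vh$. So $w_0=0$, and the sign condition of Lemma 3 holds there.

On the set $S=\{s:v_s=1\}$ we have $Ea=-(I+\rho_{SS})^{-1}f_S$, and elsewhere $Ea=0$. Hence
$$\|Ea\|_2\le\|f\|_2. \tag{14}$$
We use the two-parameter family
$$a=c+t_1e^{-\varepsilon D}\,\mathbf e_{r_1}+t_2e^{(1/2-\varepsilon)D}\,\mathbf e_{r_N},\qquad(t_1,t_2)\in[-1,1]^2 .$$

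**Signs on the outer radii.** By Proposition 6(ii) and (iii), $w_{r_j}=(1+o(1))c_j$ for every $j$. All entries of $\rho$ are at most $1$. By Lemma 5(c), an entry $\rho(r_j,s)$ with $s\in\mathcal R$ and $|r_j-s|\ge r_1$ is $O(e^{-D^{4/3}})$, even after multiplication by $e^{O(D)}$. We call such contributions negligible. Proposition 6(i), (ii) and (14) then give $\|Ea\|_1\le e^{o(D)}$.

For $j<N$, the difference $h_{r_j}-u_j$ has three parts.

- The part from $Ea$ is at most $e^{-\varepsilon^2D/4+o(D)}$ in modulus if $r_j\le2r_1$, by Lemma 5(c). Otherwise it is negligible.
- The part from $t_1$ is at most $e^{-\varepsilon D}$ in modulus if $r_j\le2r_1$. Otherwise it is negligible.
- The part from $t_2$ is at most $e^{(1/2-\varepsilon)D}$ in modulus if $r_j\ge r_N-r_1$. Otherwise it is negligible.

By Proposition 6, each part is $o(|u_j|)$. So $w_{r_j}h_{r_j}<0$ for all $j<N$, and Lemma 3 applies with $*=r_N$. Proposition 6(iii) and the same estimates show that $|w_*|$ and $|h_*|$ are at most $e^{D/2+o(D)}$. Thus, uniformly in $(t_1,t_2)$,
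$$|h_0|\,|\phi\cdot w|\le P_D\,e^{D+o(D)}. \tag{15}$$

**Choosing the parameters.** Both $h_0$ and $\phi\cdot w$ are affine functions of $(t_1,t_2)$. By (13),
$$|\partial_{t_1}h_0|\ge e^{-2\varepsilon D-o(D)}.$$
Also
$$\partial_{t_2}(\phi\cdot w)=e^{(1/2-\varepsilon)D}\big(\phi(r_N)+\phi\cdot E\mathbf e_{r_N}\big).$$
Here $\phi\cdot E\mathbf e_{r_N}=o(1)$, because $\phi(s_i)\le e^{r_1}$, while (14) and Lemma 5(c) give $\|E\mathbf e_{r_N}\|_2\le\sqrt{M+1}\,e^{-\varepsilon(r_N-r_1)/4}$. By (5), Lemma 5(b) and Stirling's formula,
$$\phi(r_N)^2=\frac{r_N^{D-1}}{(D-1)!}\,e^{o(D)}=\Big(\frac{eD}{2\pi\gamma}\Big)^De^{o(D)} .$$

Choose $(t_1,t_2)$ uniformly from $[-1,1]^2$. Each of the events
$$|h_0|<\tfrac13|\partial_{t_1}h_0|\qquad\text{and}\qquad|\phi\cdot w|<\tfrac13|\partial_{t_2}(\phi\cdot w)|$$
has probability at most $1/3$, so some choice avoids both. For that choice, (15) gives
$$P_D\ge\Big(\frac D{2\pi\gamma}\Big)^{D/2}e^{-3\varepsilon D-o(D)} .$$
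Letting $\varepsilon\to0$ and $\gamma\to1$, we obtain $\liminf P_D^{2/D}/D\ge1/(2\pi)$. Together with $P_D^2\le G_D$ and the upper bound of Section A.1, this proves Theorem 1. ∎
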